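# One Shared Bit Suffices for Energy-to-Peak String Stability of Vehicular Platoons with Mismatched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much centralized information a constant-spacing platoon needs in order to reject mismatched disturbances. The $N$ followers are sampled-data triple integrators behind a leader with constant acceleration. They measure their gaps and acceleration errors but no absolute position or velocity, and they relay exact messages by one vehicle per period. We show that one shared bit per period, the logical OR of the followers' flags, is enough. If the followers know their indices and share a clock, a nonlinear controller independent of $N$ bounds every spacing error, relative velocity and acceleration error in terms of the total energy of the disturbances and initial errors. In the same model, such a bound is impossible without a global signal. It is impossible for identical followers without indices, whatever is broadcast. It is also impossible for linear controllers, unless order $N$ real numbers are broadcast per period. Finally, for every finite $p\ge1$ other than $3$, we determine the order of the broadcast rate needed to bound the spacing errors under disturbances of bounded total $L_p$ norm.

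## I. Introduction

A platoon is string stable if small perturbations cause small errors, however many vehicles it contains. With constant spacing and relative measurements, this property is hard to obtain. Limitations of linear controllers were established in [2], [3] and are surveyed in [4]. Farnam and Sarlette [5] proved impossibility for identical nonlinear digital controllers with local communication, under several definitions of string stability.

The usual remedies add real-valued information. Examples are the absolute velocity in a time-headway policy, a broadcast of the leader's state [2], [6], and aggregate statistics of the preceding vehicles [7].

Song, Welikala, Antsaklis and Lin [1] proposed an economical architecture for mismatched disturbances, which act on a vehicle's velocity without passing through its engine. Their adaptive backstepping controller is local except for two centralized scalars, both norms of platoon-wide errors. They seek the weak string stability of [8] together with compositionality, so that no redesign is needed when the platoon grows. However, their gain condition involves the least eigenvalue of the pinned Laplacian. For the bidirectional topology this eigenvalue has order $N^{-2}$, so fixed gains cannot satisfy the condition for all $N$. They leave the distributed computation of the centralized terms, as well as sampling, delay and noise, for future work.

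Their architecture raises a basic question. *Can a fixed amount of centralized information make arbitrarily long platoons string stable when local information cannot?* One might expect not, since a fixed number of bits cannot even identify a disturbed vehicle. We show that it can, when the disturbances are measured by their total energy and the errors by their peak. In the sampled-data model of Section II, our contributions are as follows.

1. We construct a string stable controller whose only global signal is one OR bit every $R$ periods, for any fixed power of two $R$ (Theorem 2). It needs no coordinator and no knowledge of $N$ or of the disturbance size.
2. For unit energy and $N,R\ge16$, its peak spacing error has the optimal order $\sqrt{\log\min(N,R)}$. Broadcasting the entire state every $R$ periods improves this by at most a constant factor (Corollary 1).
3. The global signal, the nonlinearity and the vehicle indices are each necessary (Theorem 1). In particular, linear controllers need order $N$ broadcast real numbers per period.
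4. Under disturbances of bounded total $L_p$ norm, the number of bits per period needed for bounded spacing errors is zero for $p<2$ and one for $p=2$. It has order $\log N$ for $2<p<3$ and order $N^{(p-3)/(p-1)}$ for $3<p<\infty$ (Theorem 3).

We know of no earlier result that restores string stability under these information constraints with a global bit rate independent of $N$. Several of our tools have predecessors. Using nonlinear majorants at each scale to repair a critical $L_2$ to $L_\infty$ estimate is inspired by Bourgain and Brezis [9]. The OR channel is a single-hop version of the beeping model [10]. The finite-propagation argument and the ramp disturbance in our lower bounds come from [5], and the nested-interval adversary is modeled on [11]. The counting in Theorem 3 is the classical entropy estimate for $\ell_p$ balls [12].

Section II gives the model, Section III the results and proofs, and Section IV an example. Section V concludes.

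## II. Background

### A. Notations

For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ is the $p$-norm. For a platoon-wide signal, $\|D\|_p^p=\sum_i\int_0^\infty|D_i(t)|^p\,dt$. Logarithms have base two, and $\operatorname{sgn}0=1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. The sampling period is the unit of time.

### B. Preliminary Definitions

Let $e_i$ be the error of follower $i$, and let $\delta$ be the total size of the initial errors and disturbances. Both are specified in Section II-C.

**Definition 1** (*energy-to-peak weak string stability*). A family of controlled platoons is weakly string stable if, for every $\epsilon>0$, there is $\delta_0>0$ independent of $N$ such that $\delta<\delta_0$ implies $\sup_{t\ge0}\max_i|e_i(t)|<\epsilon$.

**Remark 1.** The definition in [1], taken from [8], is stated with the Euclidean norm of the stacked error. Definition 1 uses the largest individual error, which is the quantity relevant to collisions. Theorem 3 shows that, in our model, the Euclidean version needs order $N$ bits per period.

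**Definition 2** (*global channels*). Let $R$ be a power of two. On an *OR channel of period $R$*, each follower may raise a flag at each time $n$ divisible by $R$. At time $n+R$, all followers learn whether at least one flag was raised. A *coordinator* knows the past and present states and readings of all vehicles. At integer times, it sends one common word to all followers without delay.

A coordinator that speaks at multiples of $R$ can emulate the OR channel. Our main design uses the OR channel, and our lower bounds allow a coordinator.

### C. Problem Formulation

The followers $i=1,\dots,N$ obey the model of [1]:
$$\dot x_i=v_i,\qquad \dot v_i=a_i+d_{vi},\qquad \dot a_i=f_i(v_i,a_i)+g_iu_i+d_{ai}.$$

**Assumption 1.** The leader has constant acceleration $a_0$. An inner loop $u_i=-g_i^{-1}(f_i+w_i)$ cancels the nominal nonlinearity, and $w_i$ is the input to be designed.

Let $d_i$ be the desired distance to the leader. Put $\xi_i=x_0-x_i-d_i$, $\xi_0=0$, $\alpha_i=a_0-a_i$, $D_{vi}=-d_{vi}$ and $D_{ai}=-d_{ai}$. Then
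$$\ddot\xi_i=\alpha_i+D_{vi},\qquad \dot\alpha_i=w_i+D_{ai}.\tag{1}$$
The spacing error is $s_i=\xi_i-\xi_{i-1}$, and $e_i=(s_i,\dot s_i,\alpha_i)$.

**Assumption 2.** The followers share a clock. At each integer time $n\ge0$, follower $i$ reads $\alpha_i(n)$ and $s_i(n)+\nu_i(n)$, where $\nu_i$ is sensor noise. It may receive anything that its two neighbors knew at time $n-1$, and it hears the global channel. It then chooses a bounded input on $[n,n+1)$ as a deterministic function of what it knows. Unless stated otherwise, this function may depend on $i$, $n$ and $N$.

The size of the data is defined by
$$\delta^2=|s(0)|^2+|\dot\xi(0)|^2+|\alpha(0)|^2+\|D_v\|_2^2+\|D_a\|_2^2+\sup_n|\nu(n)|^2.$$

**Remark 2.** As in [5], the outer loop has no absolute position or velocity. The lower bounds depend on this restriction, but their proofs also allow follower $i$ to read $\dot s_i$, $s_{i+1}$ and $\dot s_{i+1}$. Initial velocity errors in $\delta$ are taken relative to the leader, whereas $e_i$ contains the velocity relative to the predecessor.

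## III. Main Results

We first identify what every string stable design must contain. We then construct the controller and prove its stability. Finally, we treat other disturbance norms.

### A. Three Obstructions to String Stability

In this part, the initial errors, $D_a$ and $\nu$ are zero. For a given controller, let
$$\Gamma(\delta)=\sup_{\|D_v\|_2\le\delta}\ \sup_{t\ge0}\ \max_i|s_i(t)|.$$

**Lemma 1.** *Let $0\le t_0<T$ be integers, and suppose that every $j$ with $|j-i|\le T-t_0$ is a follower. Consider two runs of the same follower laws in which the same global words are heard before time $T$. Suppose that the disturbances agree on $[0,t_0)$, and that on $[t_0,T)$ they differ by the same function $\phi(t)$ for all these $j$. Then the two values of $\xi_i(T)$ differ by $\int_{t_0}^T(T-t)\phi(t)\,dt$.*

*Proof.* We claim that, for $t_0\le n<T$, each follower with $|j-i|\le T-n$ has the same information at time $n$ in both runs. This holds for $n=t_0$.

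If it holds up to time $n$, these followers apply the same inputs on $[0,n+1)$ in both runs. Their $\alpha_j$ therefore agree, and their $\xi_j$ are shifted by one common function. So the readings and messages at time $n+1$ agree for $|j-i|\le T-n-1$, which proves the claim.

Follower $i$ thus applies the same input up to time $T$, and integrating (1) gives the result. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $\delta>0$.*

*(a) Suppose that the coordinator speaks only at multiples of $R$, with words of any size. The case $R=\infty$ means that there is no global channel. If $N,R\ge16$, every controller has $\Gamma(\delta)\ge c\delta\sqrt{\log\min(N,R)}$.*

*(b) Suppose that the coordinator sends $B\ge1$ real numbers per period, and that its law and the followers' laws are linear. They may be heterogeneous and time varying. If $N\ge64B$, then $\Gamma(\delta)\ge c\delta\sqrt{\log(N/B)}$.*

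*(c) Suppose that followers $2,\dots,N-1$ have the same law and initial memory, and are not given their indices. If $N\ge16$, then $\Gamma(\delta)\ge c\delta\sqrt{\log N}$ for every coordinator.*

*Proof.* (a) Let $T=2^K$ be the largest power of two with $T\le\min(R,N/8)$. The words heard before time $T$ do not depend on the disturbance. Take a block of $8T$ consecutive followers, numbered $1,\dots,8T$. Start with zero disturbance and the interval $(i_-,i_+]=(2T,6T]$. Put $\chi=\delta/\sqrt{2K}$.

We proceed in stages $k=K,\dots,1$. At stage $k$, the interval has length $4\cdot2^k$. Add the disturbance $\chi2^{-k}$ on the followers $|j-i_+|\le2^k$ during $[T-2^k,T-2^{k-1})$. By Lemma 1, $\xi_{i_-}(T)$ is unchanged and $\xi_{i_+}(T)$ increases by $\frac38\chi2^k$. The mean of $s_j(T)$ over the interval therefore increases by $3\chi/32$. Now replace the interval by the half with the larger mean.

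The stages use disjoint time intervals, and each costs energy at most $2\chi^2$. The final disturbance thus has norm at most $\delta$. The mean has increased by at least $3K\chi/32$. Hence, in either the undisturbed run or the final run,
$$|s_i(T)|\ge c\delta\sqrt K\quad\text{for some } i\in(2T,6T].\tag{2}$$
Since $K\ge c\log\min(N,R)$, this proves (a).

(b) Let $T=2^K$ be the largest power of two with $16BT^2\le N$. Take $Q=2BT$ disjoint blocks of length $8T$. Consider first the *muted* system, in which every word is replaced by zero. It is linear, so its undisturbed run is zero.

For each block $l$, the construction in (a) gives a disturbance $D^{(l)}$ supported in that block, of norm at most $\delta$, and a follower $i_l$ satisfying (2). By Lemma 1 with $\phi=0$, disturbances in the other blocks do not affect $s_{i_l}(T)$.

Now apply $\sum_l\lambda_lD^{(l)}$. The words that the coordinator would compute before time $T$ from the muted run are $BT$ linear forms in $\lambda\in\mathbb R^Q$. On their common kernel, the muted and true runs coincide up to time $T$, by induction on time.

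The orthogonal projector $\Pi$ onto this kernel has trace at least $Q/2$. So $\Pi_{ll}\ge1/2$ for some $l$. Let $\lambda$ be column $l$ of $\Pi$. Then $|\lambda|\le1$ and $\lambda_l\ge1/2$. The disturbance has norm at most $\delta$, and $|s_{i_l}(T)|\ge c\delta\sqrt K$. Finally, $K\ge c\log(N/B)$.

(c) Put $i=\lceil N/2\rceil$ and $T=\lfloor N/4\rfloor$. On $[n,n+1)$, for $0\le n<T$, let
$$D_{vj}=\chi\,\frac{j-i}{(T-n)^2}\quad\text{if }|j-i|\le T-n,$$
and let $D_{vj}=0$ otherwise.

At time $n<T$, all followers with $|j-i|\le T-n$ have identical information. This is clear for $n=0$. If it holds up to time $n$, these followers apply identical inputs on $[0,n+1)$. Their $\alpha_j$ are then equal, and their $\xi_j$ are affine in $j$. Since the global words are common to all, the statement follows at time $n+1$.

The inputs of followers $i-1$ and $i$ therefore cancel in $s_i$. With $\Lambda=\sum_{l=1}^T1/l$, we obtain
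$$s_i(T)=\chi\sum_{l=1}^T\frac{l-1/2}{l^2}\ge\frac{\chi\Lambda}2,\qquad \|D_v\|_2^2\le2\chi^2\Lambda .$$
Take $\chi=\delta/\sqrt{2\Lambda}$. ∎

### B. Distributed One-Bit Controller Design

A disturbance of age $2^k$ can be evened out over about $2^k$ vehicles. This leaves a spacing error of some size $\epsilon_k$. The disturbance energy controls $\sum_k\epsilon_k^2$, but the errors can add up to $\sum_k\epsilon_k$. The shared bit will be used to reduce the harmful part of each term from $\epsilon_k$ to roughly $\epsilon_k^2$.

**Step 1 (backstepping).** Follower $i$ will generate a command $c_i(t)$, a $C^2$ cubic spline with integer knots that vanishes for $t\le0$. Its piece on $[n,n+1]$ will be known at time $n$. Set $c_0=0$ and $\zeta_i=\alpha_i-\ddot c_i$, and apply the piecewise constant input
$$w_i(t)=c_i^{(3)}(t)-\zeta_i(n),\qquad n\le t<n+1.\tag{3}$$
Then $\zeta_i(t)=(n+1-t)\zeta_i(n)+\int_n^tD_{ai}$ on $[n,n+1]$. Hence $\sum_{i,n}\sup_{[n,n+1]}\zeta_i^2\le C\delta^2$.

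Define the free motion $z_i=\xi_i-\xi_i(0)-c_i$, extended by zero for $t<0$ or $i\le0$. Its derivative jumps by $\dot\xi_i(0)$ at time zero, and $\ddot z_i=\zeta_i+D_{vi}$ afterwards. Let $\eta_i(n)$ be the total variation of $\dot z_i$ on $[n,n+1)$, including this jump when $n=0$. Then
$$\sum_{i,n}\eta_i(n)^2\le C\delta^2.\tag{4}$$
On an interval $[n_1,n_2]$ with integer ends, $z_i$ differs from an affine function by at most $(n_2-n_1)\sum_{n_1\le n<n_2}\eta_i(n)$.

The values $c_i(n)$ and $c_{i-1}(n)$ are fixed by time $n-1$. So at time $n$, follower $i$ can compute
$$y_i(n):=s_i(n)+\nu_i(n)-c_i(n)+c_{i-1}(n)=z_i(n)-z_{i-1}(n)+r_i(n),$$
where $r_i(n)=s_i(0)+\nu_i(n)$ and $|r(n)|\le2\delta$. We set $y_i(n)=r_i(n)=0$ for $n<0$ or $i\le0$. These values are relayed toward the tail, so follower $i\ge j$ knows $y_j(n)$ at time $n+i-j$.

**Step 2 (local smoothing at every scale).** Let $\beta$ be the cubic B-spline supported on $[0,4]$. It is nonnegative and $C^2$, and its integer translates are linearly independent. It satisfies the standard identities [13]
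$$\sum_m\beta(t-m)=1,\qquad\sum_m(m+2)\beta(t-m)=t,\qquad\beta(t/2)=\frac18\sum_{l=0}^4\binom4l\beta(t-l).$$
For a scale $k\ge0$, we always write $h=2^k$ and $\beta_{k,m}(t)=\beta(t/h-m)$. Call $m$ *active* at time $t$ if $mh<t<(m+4)h$. The delayed predictor
$$S_ky=\sum_m\big[7y((m-4)h)-6y((m-5)h)\big]\beta_{k,m}$$
reproduces affine signals. By the third identity, we can write
$$(S_k-S_{k+1})y_i=\sum_mY_{k,m}(i)\,\beta_{k,m}.$$
The coefficient $Y_{k,m}(i)$ is a linear functional of the samples of $y_i$ in $[(m-14)h,(m-4)h]$. Its weights have absolute sum at most $26$, and it vanishes on affine signals. It is zero for $m<4$. Moreover, $S_ky_i(t)=0$ when $4h\ge t$. Hence
$$S_0y_i=\sum_{k,m}Y_{k,m}(i)\beta_{k,m},\tag{5}$$
with finitely many nonzero terms on each bounded time interval.

Fix $(k,m)$, and omit these subscripts when no confusion can arise. An index $i$ lies in *cell* $J_k(i)=\lceil i/h\rceil$. Define
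$$X(i)=\sum_{j\le i}Y(j),\qquad F(J)=\frac1{h^2}\sum_{j:\,J_k(j)=J-1}X(j),$$
$$b(J)=F(J)-F(J-1),\qquad q(i)=\sum_{j=1}^i\big[b(J_k(j))-Y(j)\big].$$
Here $b(J)$ is defined for $1\le J\le J_k(N)$, and $F(0)=F(1)=0$. Shifting each follower by $q(i)$ replaces the spacing error $Y(i)$ by its smoothed version $b(J_k(i))$.

Put $\epsilon_{k,m}=|b_{k,m}|$. Let $\epsilon_k(t)$ be the maximum of $\epsilon_{k,m}$ over the $m$ that are active at time $t$.

**Lemma 2.** *Follower $i$ knows $b_{k,m}(J_k(i))$ and $q_{k,m}(i)$ by time $(m-1)h$. Moreover, for all $t$,*
$$|q_{k,m}(i)|\le Ch^{3/2}\delta,\qquad\sum_{k\ge0}\epsilon_k(t)^2\le C\delta^2.\tag{6}$$

*Proof.* Let $J=J_k(i)$ and $\lambda=i/h-(J-1)\in(0,1]$. Telescoping gives
$$q(i)=(1-\lambda)hF(J-1)+\lambda hF(J)-X(i).$$
So $q(i)$ is a convex combination of the differences $X(j)-X(i)$ with $i-3h<j\le i$. Also,
$$b(J)=h^{-2}\sum_{j:\,J_k(j)=J-1}\big(X(j)-X(j-h)\big).$$
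Both quantities depend only on the $Y(j)$ with $i-3h<j\le i$. These reach follower $i$ by time $(m-4)h+3h$.

Apply the functional that defines $Y$ to $z_j$ and to $r_j$, and call the results $Z(j)$ and $\rho(j)$. Then $Y(j)=Z(j)-Z(j-1)+\rho(j)$ and $|\rho|\le C\delta$. Since the functional vanishes on affine signals,
$$|Z(j)|\le Ch\sum_{n\in\mathcal T}\eta_j(n),\qquad\mathcal T=[(m-14)h,(m-4)h)\cap\mathbb Z.\tag{7}$$
Put $W=\sum_j\sum_{n\in\mathcal T}\eta_j(n)^2$. The Cauchy–Schwarz inequality gives $|Z|^2\le Ch^3W$. Thus
$$|q(i)|\le2|Z|+\sqrt{3h}\,|\rho|\le Ch^{3/2}\delta.$$

Next, $|b(J)|\le\sum_j\big(h^{-2}|Z(j)|+h^{-1}|\rho(j)|\big)$, where $j$ runs over cells $J-2$ and $J-1$. Squaring and summing over $J$ gives
$$\epsilon_{k,m}^2\le C(W+\delta^2/h).$$
If $m$ is active at time $t$, then $\mathcal T\subset(t-18h,t-4h)$. Each $n$ lies in such an interval for at most three scales. Summing over $k$ and using (4) completes the proof. ∎

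**Step 3 (the shared bit).** All scales use the same channel, according to the following schedule.

**Lemma 3.** *Suppose that, for $k\ge k_0$, each dyadic window $[(m-1)2^k,m2^k)$ with $m\ge1$ contains $\varrho2^k$ channel slots. If nonnegative integers $n_k$ satisfy $\sum_{k\ge k_0}n_k2^{-k}\le\varrho$, then each such window can be assigned $n_k$ of its slots, with no slot assigned twice.*

*Proof.* Assign the earliest free slots, in increasing order of $k$. In a window of length $2^k$, the finer scales have used $2^k\sum_{k_0\le k'<k}n_{k'}2^{-k'}$ slots. At least $n_k$ remain. ∎

Put $k_0=12+4\log R$ and $H=H_k=2^{\lfloor k/4\rfloor}$. Then
$$\sum_{k\ge k_0}H_k^32^{-k}\le\frac{2^{-k_0/4}}{1-2^{-1/4}}<\frac1R.$$
So each pair $(k,m)$ with $k\ge k_0$ and $m\ge4$ owns $H^3$ slots in $[(m-1)h,mh)$. Label them $(a,l)$, where $a$ is a residue modulo $H^2$ and $1\le l\le H$. Follower $i$ raises its flag in slot $(a,l)$ exactly when
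$$J_k(i)\equiv a\pmod{H^2}\qquad\text{and}\qquad|b(J_k(i))|\ge l/H.\tag{8}$$

Let $M(a)$ be the number of flagged slots with first label $a$, divided by $H$. Every follower knows the vector $M$ by time $mh$. Put $\mu=|M|$. Since $M(a)\le\max_{J\equiv a}|b(J)|$, we have $\mu\le\epsilon_{k,m}$.

If $\mu>0$, let $\tau\ge1$ be the least integer with $P:=2^\tau\ge\mu^{-2}$. Since $\mu\ge1/H$, the number $P$ divides $H^2$. Define the $P$-periodic *envelope*
$$A(J)=\max\{M(a):a\equiv J\ (\mathrm{mod}\ P)\},$$
and let $\bar A$ be its mean over one period. If no flag is raised, or if $(k,m)$ owns no slots, set $\mu=0$, $A=\bar A=0$, $\tau=1$ and $P=2$.

Let $\theta_k=1/H_k$ for $k\ge k_0$, and let $\theta_k=\infty$ otherwise. In all cases,
$$0\le A\le\mu,\qquad\bar A\le\mu/\sqrt P\le\mu^2,\tag{9}$$
$$|b(J)|\le A(J)+\min(\epsilon_{k,m},\theta_k)+\epsilon_{k,m}^2.\tag{10}$$
For (9), note that the sum of $A^2$ over one period is at most $\mu^2$. Inequality (10) is trivial for $k<k_0$. For $k\ge k_0$, use (8) when $|b(J)|\le1$, and use $|b(J)|\le b(J)^2$ otherwise.

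Each follower now subtracts the centered envelope, with the sign of its own error at the coarser scales. Define
$$\gamma_{k,m}(i)=b(J_k(i))-\sigma_{k,m}(i)\big[A(J_k(i))-\bar A\big],\qquad\sigma_{k,m}(i)=\operatorname{sgn}E_{k+\tau}(mh,i),$$
where
$$G_k(t,i)=\sum_m\gamma_{k,m}(i)\beta_{k,m}(t),\qquad E_k=\sum_{k'\ge k}G_{k'}.$$
This recursion is causal. Indeed, $E_{k+\tau}(mh,i)$ involves only the finitely many pairs $(k',m')$ with $m'\ge4$ and $m'2^{k'}<mh$.

Finally, put $\Psi_{k,m}(i)=\sum_{j=1}^i[A(J_k(j))-\bar A]$. The command is
$$c_i=\sum_{k,m}\big[q_{k,m}(i)-\sigma_{k,m}(i)\Psi_{k,m}(i)\big]\beta_{k,m}.\tag{11}$$
Follower $i$ knows the coefficient of $\beta_{k,m}$ by time $mh$, as Step 1 requires.

**Remark 3.** The law of follower $i$ depends only on $i$ and $R$, and it uses local messages only from the predecessor. The same laws therefore serve every platoon length. The only centralized term is $M$, and the followers compute it themselves through (8).

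### C. Stability Analysis

**Theorem 2.** *Under Assumptions 1 and 2, use the controller (3), (8), (11) with an OR channel of period $R$. For every $N$, all data with $0<\delta<\infty$, every follower $i$ and every $t\ge0$,*
$$|s_i(t)|\le C\min\Big\{\delta\sqrt{\log(2R+1/\delta)}+\delta^2,\ \ \delta\sqrt{\log(2N)}\Big\},\tag{12}$$
$$|\dot s_i(t)|+|\alpha_i(t)|+|w_i(t)|\le C\delta.\tag{13}$$
*In particular, for each fixed $R$, the platoon is weakly string stable in the sense of Definition 1. If also $\nu(n)\to0$, then $e_i(t)\to0$ for every $i$.*

*Proof.* *Closed-loop identity.* By induction on $mh$, the sign $\sigma_{k,m}$ is constant on the cells of scale $k+\tau$, and $\gamma_{k,m}$ is constant on the cells of scale $k$. The induction uses only that dyadic cells are nested.

The function $\Psi_{k,m}$ vanishes at the multiples of $Ph=2^{k+\tau}$. So for each $i$, either $\sigma(i)=\sigma(i-1)$ or $\Psi(i-1)=0$. In both cases,
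$$\sigma(i)\Psi(i)-\sigma(i-1)\Psi(i-1)=\sigma(i)\big[A(J_k(i))-\bar A\big].$$
Together with (5) and (11), this gives $c_i-c_{i-1}=E_0(\cdot,i)-S_0y_i$. Hence
$$s_i=E_0(\cdot,i)+\big[(I-S_0)(z_i-z_{i-1})+s_i(0)-S_0r_i\big].\tag{14}$$
The operator $I-S_0$ vanishes on affine signals and uses a time window of bounded length. By (4) and $|r(n)|\le2\delta$, the bracket and its derivative are at most $C\delta$ in absolute value.

*Derivative bounds.* By (9), $|\gamma_{k,m}|\le2\epsilon_{k,m}$. Thus
$$|G_k(t,i)|\le2\epsilon_k(t),\qquad|\dot G_k(t,i)|\le C2^{-k}\delta.\tag{15}$$
Summing the second inequality over $k$ bounds $\dot s_i$. When $\mu>0$,
$$|\Psi|\le Ph\bar A\le h\sqrt P\,\mu\le hH\mu\le Ch^{5/4}\delta,$$
and otherwise $\Psi=0$. By (6), the coefficients in (11) are therefore at most $Ch^{3/2}\delta$. Consequently,
$$|\ddot c_i|+|c_i^{(3)}|\le C\delta\sum_k2^{-k/2}.$$
With the bound on $\zeta_i$, this proves (13).

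If $h\ge N$, all followers lie in cell $1$. Then $b=0$, no flag is raised, and $G_k=0$. The second bound in (12) now follows from (6), (14), (15) and the Cauchy–Schwarz inequality.

*A restoring term at each scale.* Let $J=J_k(i)$, and let $b^\circ$ be $b(J)$ clipped to $[-A(J),A(J)]$. Put $U=A(J)-\sigma b^\circ$. Then $\gamma=-\sigma U+(b(J)-b^\circ)+\sigma\bar A$. For $m$ active at time $t$, (9) and (10) give
$$0\le U\le2\mu,\qquad|\gamma+\sigma U|\le\Delta_k:=\min(\epsilon_k(t),\theta_k)+2\epsilon_k(t)^2.\tag{16}$$

Let $L=\lceil4\log(2+1/\delta)\rceil$, so that $2^{-L/4}\le\delta$. Bound the minimum in (16) by $\epsilon_k(t)$ for $k<k_0+L$, and by $\theta_k$ for the other $k$. By (6),
$$\sum_k\Delta_k\le C\big(\delta\sqrt{k_0+L}+\delta^2\big).\tag{17}$$

*The uniform bound.* Fix $t$ and $i$, and write $E_k=E_k(t,i)$ and $G_k=G_k(t,i)$. If $m$ is active at scale $k$, then $|t-mh|<4h$. So (15) gives an absolute constant $C_0$ with
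$$|E_{k+\tau}(t,i)-E_{k+\tau}(mh,i)|\le C_0\delta.\tag{18}$$

Let $\kappa\ge0$ be the least index with $E_\kappa\le C_0\delta$. It exists because $E_k=0$ for large $k$. Consider a scale $k=\kappa-j$, where $1\le j\le\kappa$, and an active $m$. There are two cases.

- If $\tau<j$, then $E_{k+\tau}>C_0\delta$ by the choice of $\kappa$. By (18), $\sigma=1$, and so $\gamma\le\Delta_k$.
- If $\tau\ge j$, then (16) gives $\gamma\le\Delta_k+2\mu$. When $j\ge2$, the minimality of $\tau$ also gives $\mu<2^{-(\tau-1)/2}\le2^{-(j-1)/2}$.

Since $G_k$ is a convex combination of the active coefficients, we obtain
$$G_{\kappa-j}\le\Delta_{\kappa-j}+2^{(3-j)/2}\qquad(2\le j\le\kappa).$$
Use this bound for $j>L$, and use (15) for $j\le L$. By (6) and (17),
$$E_0=E_\kappa+\sum_{j=1}^{\kappa}G_{\kappa-j}\le C_0\delta+C\delta\sqrt L+C2^{-L/2}+\sum_k\Delta_k\le C\big(\delta\sqrt{k_0+L}+\delta^2\big).$$
The same argument with reversed signs bounds $-E_0$. Since $k_0+L\le C\log(2R+1/\delta)$, (14) gives the first bound in (12). This bound does not depend on $N$ and tends to zero with $\delta$. Together with (13), it proves weak string stability.

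*Convergence.* Suppose that $\nu(n)\to0$. Then $r_i(n)\to s_i(0)$. Also $\eta_i(n)\to0$ by (4), and $\zeta_i(t)\to0$. So the bracket in (14) and its derivative tend to zero.

For each fixed $k$, it also follows that $Y_{k,m}\to0$ as $m\to\infty$. The same then holds for $b$, $q$, $\mu$, $\gamma$ and $\Psi$. Only finitely many scales contribute to $E_0$, so $s_i\to0$ and $\dot s_i\to0$. Finally, $\ddot c_i\to0$ by dominated convergence over $k$, and hence $\alpha_i\to0$. ∎

Taking $\delta=1$ in Theorem 1(a), and $\delta\le1$ in (12), gives the following.

**Corollary 1.** *Let $N,R\ge16$, with $R$ a power of two. The infimum of $\Gamma(1)$ has order $\sqrt{\log\min(N,R)}$ for the OR channel of period $R$. It has the same order for a coordinator that sends words of unlimited size every $R$ periods.*

### D. Broadcast Rates for Other Disturbance Norms

Let the initial errors, $D_a$ and $\nu$ again be zero. Let a coordinator send $B(N)$ bits per period. Call this rate *sufficient for $p$* if some controllers keep $\sup_t\max_i|s_i(t)|$ bounded, uniformly over $N$ and over $\|D_v\|_p\le1$. In this part, constants may depend on $p$.

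**Theorem 3.** *Under Assumptions 1 and 2, the least sufficient rate is as follows.*

| Exponent | Bits per period |
|---|---|
| $1\le p<2$ | $0$ |
| $p=2$ | $1$ |
| $2<p<3$ | order $\log N$ |
| $3<p<\infty$ | order $N^{(p-3)/(p-1)}$ |

*Here "order $\varphi(N)$" means that some rate $O(\varphi(N))$ is sufficient, and that every sufficient rate has $\liminf B(N)/\varphi(N)>0$. If $p=2$ and $\max_i|s_i|$ is replaced by the Euclidean norm $|s|$, every sufficient rate has $\liminf B(N)/N>0$.*

*Proof.* The row $p=2$ follows from Theorems 1(a) and 2.

*Necessity.* Let $\Gamma\ge1$ be a uniform error bound. For an integer $T$, take $Q=\lfloor N/(8T)\rfloor$ blocks of length $8T$. In block $l$, apply the constant disturbance $\lambda_l$ to followers $5T,\dots,7T$ during $[0,T)$. Then $\|D_v\|_p^p\le3T^2|\lambda|_p^p$.

There are at most $2^{BT}$ word sequences before time $T$. Suppose that $\lambda$ and $\lambda'$ produce the same one. Apply Lemma 1 to followers $2T$ and $6T$ of block $l$. The two means of $s_j(T)$ over $(2T,6T]$ differ by
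$$T(\lambda_l-\lambda'_l)/8.\tag{19}$$
If both disturbances are admissible, it follows that $|\lambda_l-\lambda_l'|\le16\Gamma/T$.

Consider the vectors in $\{0,17\Gamma/T\}^Q$ with at most $V=T^{p-2}/(3(17\Gamma)^p)$ nonzero entries. They are admissible, so they produce distinct word sequences.

For $p>2$, choose $T$ independent of $N$ with $V\ge1$. Then $2^{BT}\ge Q$, which gives the order $\log N$. For $p>3$, choose $T$ of order $N^{1/(p-1)}$ with $V\ge Q$. Then $BT\ge Q$, which gives the order $N/T^2$, that is, $N^{(p-3)/(p-1)}$.

For the Euclidean norm, (19) shows that admissible vectors with the same word sequence satisfy $|\lambda-\lambda'|\le8\Gamma T^{-3/2}$. Fix $T\ge(32\Gamma)^2$. The admissible ball $|\lambda|\le1/(2T)$ is then covered by $2^{BT}$ balls of half its radius. Comparing volumes gives $BT\ge Q$, as required.

*Sufficiency.* Keep Steps 1 and 2. Now $\zeta=0$, $r=0$, $X=Z$ and $\sum_{i,n}\eta_i(n)^p\le1$. By (7) and Hölder's inequality,
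$$|F_{k,m}|_p\le Ch^{1-2/p}.\tag{20}$$
For $p<2$, omit the term $\sigma\Psi$ in (11). Then (14) holds with $\gamma=b$, and (20) is summable over $k$.

For $p>2$, we use new tolerances $\theta_k\le1$, chosen below, whose sum is bounded independently of $N$. For $h<N$, the coordinator sends the integer vector $\omega$ obtained by rounding $F_{k,m}/\theta_k$ toward zero. It does so during $[(m-1)h,mh)$. For $h\ge N$, set $\omega=0$.

Put $\hat b(J)=\theta_k(\omega(J)-\omega(J-1))$, and replace $\sigma\Psi$ in (11) by $\sum_{j=1}^i\hat b(J_k(j))$. Then (14) holds with $\gamma=b-\hat b$, and $|\gamma|\le2\theta_k$. The spacing errors are therefore uniformly bounded.

It remains to count bits. The vector $\omega$ has at most $Q_k=2N/h$ entries to be sent, and
$$|\omega|_1\le|F/\theta_k|_p^p\le V_k:=Ch^{p-2}\theta_k^{-p}.$$
For integers $Q$ and $V$, at most $\binom{2Q+V}{V}$ vectors in $\mathbb Z^Q$ have $1$-norm at most $V$. So each message can be encoded in
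$$n_k\le C\min(Q_k,V_k)\log\big(2+Q_k/V_k+V_k/Q_k\big)\tag{21}$$
bits. By Lemma 3, any integer $B\ge\sum_kn_k/h$ suffices.

For $2<p<3$, take $\theta_k=h^{-(3-p)/(2p)}$. Then $n_k/h\le Ch^{-(3-p)/2}\log(2N)$, and the sum is at most $C\log(2N)$.

For $p>3$, put $h_*=N^{1/(p-1)}$ and $x=h/h_*$. Take $\theta_k=\min(x,1/x)^{(p-3)/(2p)}$. In (21), bound the minimum by $V_k$ for $x\le1$ and by $Q_k$ for $x\ge1$. This gives
$$n_k/h\le Ch_*^{p-3}\,(1+|\log x|)\min\big(x^{(p-3)/2},x^{-2}\big).$$
The sum over dyadic $h$ is at most $Ch_*^{p-3}=CN^{(p-3)/(p-1)}$. ∎

## IV. Illustrative Example

The following exact computation shows why the channel never needs to identify a vehicle. At one scale $k\ge k_0$, suppose that $b=1/4$ in cell $2$, $b=-1/4$ in cell $3$, and $b=0$ elsewhere. Then $\mu^2=1/8$, $P=8$ and $\bar A=1/16$. The envelope equals $1/4$ on the cells congruent to $2$ or $3$ modulo $8$. The table lists $\gamma$ within a group of eight cells.

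| Group | Second cell | Third cell | Other six cells |
|---|---|---|---|
| Disturbed, no correction | $1/4$ | $-1/4$ | $0$ |
| Disturbed, $\sigma=1$ | $1/16$ | $-7/16$ | $1/16$ |
| Undisturbed, $\sigma=1$ | $-3/16$ | $-3/16$ | $1/16$ |
| Undisturbed, $\sigma=-1$ | $3/16$ | $3/16$ | $-1/16$ |

Every group applies the correction, including those that were never disturbed. In each corrected group, the large entries oppose the error already present at the coarser scales. The largest entry that reinforces this error falls from $1/4$ to $1/16$.

## V. Conclusion

In a sampled-data platoon with relative sensing, known indices and exact local messages, one shared OR bit gives energy-to-peak weak string stability under mismatched disturbances. In the same model, local controllers and identical controllers without indices cannot achieve this. Linear controllers need a number of broadcast signals proportional to the platoon length. A fixed amount of centralized information, as proposed in [1], can therefore replace information about the leader's position and velocity, provided that it is used nonlinearly.

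These results concern scaling with $N$. The constants are not optimized, and our schedule uses the channel only when $N>2^{12}R^4$. We do not claim a uniform bound on positions or velocities relative to the leader. The sharp rate at $p=3$, errors on the shared channel, and quantized local messages remain open.
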